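# Pool the Differences Too: A Square-Root Law for Multi-Objective Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline imitation of $L$ deterministic experts who act in one multi-objective Markov decision process with $S$ states and supply $n$ samples each. When the experts disagree on $K$ states, the MA-BC algorithm of Sheebaelhamd, Viano, Cevher and Vernade charges every expert an error of order $K/n$. This is optimal for an expert singled out in advance. We show that only a few experts can be made to pay this price at once. For a fixed discount factor, fixed numbers of actions and objectives, $n\ge S$ and $k\le L/32$, the minimax value of the $k$-th largest return error is, up to logarithms,

$$\frac{S}{kn}+\frac{K}{n\sqrt{\min\{k,K\}}}.$$

One learner attains this rate for all $k$, with no similarity or concentrability assumption. We also determine the dependence on the numbers of actions and objectives, at every sample size. A second lower bound shows that, with logarithmically many objectives, the square-root gain is optimal even for finding a single policy near the Pareto front.

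## 1 Introduction

Large demonstration datasets are recorded by many people. Drivers, teleoperators and annotators face the same task but balance its objectives differently, and each contributes a small share of the data. A learner who wants to serve all of them must decide what one person's demonstrations reveal about another's.

Sheebaelhamd et al. [1] model this situation as a Multi-Objective Markov Decision Process (MOMDP). Their algorithm, Multi-Output Augmented Behavioral Cloning (MA-BC), shares data wherever no disagreement has been observed. On the $K$ states where the experts differ, its guarantee uses only each expert's own $n$ samples, and gives an error of order $K/n$. A matching lower bound [1, Theorem 3.2] suggests that conflicting demonstrations have nothing more to offer.

That lower bound names an expert first and then builds an environment against that expert. The experts, however, share one environment, which may be unable to defeat many of them together.

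> *How many experts can be hard to imitate at the same time?*

We show that the answer does not grow with the number of experts, apart from logarithms. On the divergent states, the $k$-th worst error can be made smaller than $K/n$ by a factor $\sqrt{\min\{k,K\}}$, and by no more.

The reason is a dichotomy. If the learner's mistakes on $k$ experts are unrelated, a shared reward function can correlate with all of them only at level $k^{-1/2}$. If a reward correlates with them more strongly, the mistakes contain a common pattern, which the learner can detect and remove.

**Contributions and outline.** Section 2 sets up the problem and shows that every state-by-state learner, including MA-BC, has average error of order $K/n$. Section 3 gives our algorithm, its guarantee (Theorem 3.1), and two lower bounds. Theorem 3.2 matches the guarantee in all parameters except the horizon. Theorem 3.3 also matches the horizon dependence for episodic problems, and applies to the Pareto criterion of [1]. Section 4 extends the gain to general policy classes. Appendix A discusses earlier work, and Appendix B contains all proofs.

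## 2 Preliminaries

### 2.1 Multi-Objective Markov Decision Processes

**Setup.** An MOMDP $(\mathcal X,\mathcal A,P,\gamma,\nu_0,r)$ has $S$ states, $A\ge2$ actions and rewards $r(x,a)\in[0,1]^d$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has discounted return $J(\pi)\in[0,H]^d$ and normalized occupancy measure $\mu^\pi$, with state marginal $\nu^\pi$. The set of achievable returns is a convex polytope.

We write $q^\pi=Q^\pi/H\in[0,1]^d$ for the normalized action values, and $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$. The letters $c,C$ denote positive universal constants, and $e_1,\dots,e_d$ is the standard basis.

**Solution concept.** A *PF-policy* is a policy whose return is not Pareto dominated. Following [1], a random policy $\hat\pi$ is *$\varepsilon$-PF* if no policy exceeds $\mathbb EJ(\hat\pi)$ by at least $\varepsilon$ in every coordinate and by more than $\varepsilon$ in some coordinate.

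### 2.2 Imitation Learning from Many Experts

There are $L$ deterministic experts $\pi_1,\dots,\pi_L$. Dataset $\mathcal D_\ell$ contains $n$ independent samples from $\mu^{\pi_\ell}$, where $n$ is even. The learner does not know $P$, $r$ or $\nu_0$, and outputs stationary policies $\hat\pi_1,\dots,\hat\pi_L$.

A state is *common* if all experts act alike there, and *divergent* otherwise. There are at most $K$ divergent states, where $1\le K\le S$. We set $\kappa=\min\{K,n\}$ and $N=Ln$.

**Definition 2.1 (Error profile).** The *return error* for expert $\ell$ is

$$\mathrm{err}_\ell=\|J(\pi_\ell)-\mathbb EJ(\hat\pi_\ell)\|_\infty .$$

The *error profile* is the sorted list $\mathrm{err}_{(1)}\ge\dots\ge\mathrm{err}_{(L)}$.

If $\pi_\ell$ is a PF-policy, then $\hat\pi_\ell$ is $\mathrm{err}_\ell$-PF. The return error also ties each output to its expert's trade-off. It is the quantity bounded in the proof of [1, Theorem 3.1], which gives for MA-BC

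$$\mathrm{err}_\ell\le H^2\left(\frac{C_{\pi_\ell}S}{N}+\frac Kn\right).\tag{1}$$

Here $C_{\pi_\ell}$ is the largest ratio $\nu^{\pi_\ell}(x)/\bar\nu(x)$ over common states with $\bar\nu(x)>0$, and $\bar\nu=\frac1L\sum_j\nu^{\pi_j}$.

**Revisits.** The *stopped chain* runs a policy and stops with probability $1-\gamma$ after each action. Let $R$ be the least positive integer with the following property: for every policy and starting pair, the stopped chain visits some divergent state more than $R$ times with probability at most $1/K$. This probability is at most $\gamma^R$, so $R\le1+H\log K$.

An instance is *episodic* if no divergent state can be visited twice, in which case $R=1$. Finite-horizon problems with the time step in the state are episodic.

**State-by-state learning.** A learner is *local* if it computes $\hat\pi_\ell(\cdot|x)$ only from the samples at $x$ and their expert labels. Separate cloning, pooled cloning and MA-BC are local. As in [1], MA-BC plays uniformly at states absent from its training set.

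**Theorem 2.1.** *Let $\gamma\ge1/2$, $A=3$, $d=2$, $S=K+3$ and $n\ge HK$. For every $L$ and every local learner, there is an episodic instance with PF experts on which*

$$\frac1L\sum_\ell\mathrm{err}_\ell\ge c\,\frac{H^2K}{n}.$$

*There is also such an instance on which no output of MA-BC is $(cH^2K/n)$-PF.*

> **Failure of locality:** A learner that treats states separately pays $K/n$ on average, however many experts it observes.

## 3 Defensively Completed Behavioral Cloning (DC-BC)

Our algorithm keeps every decision that MA-BC can make from half of the data. It uses the other half to fill in the conflict states where MA-BC would play uniformly.

Let $Z$ be the set of states at which the first halves of the datasets show two different actions. For $x\notin Z$, let $\beta(x)$ be the action they show at $x$, or a fixed default if there is none. Let $U_\ell\subseteq Z$ contain the states missing from the first half of $\mathcal D_\ell$. Define $\Pi_\ell$ as the set of policies that follow $\beta$ outside $Z$ and copy expert $\ell$ on $Z\setminus U_\ell$.

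**Scenarios.** A *scenario* $\omega$ of depth $R'$ is a pair of tables

$$\phi:Z\times\mathcal A\times[R']\to Z\cup\{\mathsf{stop}\},\qquad\psi:Z\times\mathcal A\to\{0,1\}^d .$$

It simulates a policy $\pi$ as follows. Suppose that $(z,a)$ is played for the $i$-th time. If $i>R'$, the run returns $0$. Otherwise, if $\phi(z,a,i)=\mathsf{stop}$, it returns $\psi(z,a)$. In the remaining case it moves to $\phi(z,a,i)$ and draws the next action from $\pi$.

Let $q^\pi_\omega(z,a)$ be the expected output of the run started at $(z,a)$. Runs have bounded length, so this is a polynomial in $\pi$.

**Tests.** A *test* $\theta=(\lambda,\omega,u)$ consists of a stake $\lambda$, a scenario $\omega$, and directions $u_\ell\in\{0,\pm e_1,\dots,\pm e_d\}$ for $\ell\in[L]$. Its score is

$$f_\theta(\ell,x,a;\pi)=\langle u_\ell,q_\omega^\pi(x,a)\rangle .$$

The prior $W_0$ draws the components independently:

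- The stake is $2^{-j}$ with probability $2^{-j}$, for $j\ge1$.
- The depth is $R'\ge1$ with probability $2^{-R'}$, and the tables are then uniform.
- Each $u_\ell$ is zero with probability $L/(L+1)$, and is otherwise uniform on the signed basis vectors.

> **Algorithm 1: DC-BC**
>
> 1. Compute $Z$, $U_\ell$ and $\Pi_\ell$ from the first halves of the datasets.
> 2. List the remaining samples in a fixed order as $(\ell_t,x_t,a_t)$, where $\ell_t$ is the expert.
> 3. In round $t$, before reading $(x_t,a_t)$, choose $\pi^t\in\Pi_{\ell_t}$ that at every $x\in U_{\ell_t}$ is supported on
> $$\arg\max_a\sum_\theta W_{t-1}(\theta)\,\lambda_\theta\, f_\theta(\ell_t,x,a;\pi^t).$$
> 4. Then set $W_t(\theta)=W_{t-1}(\theta)(1+\lambda_\theta g_t(\theta))$. Here $g_t(\theta)=0$ if $x_t\notin U_{\ell_t}$, and otherwise
> $$g_t(\theta)=f_\theta(\ell_t,x_t,a_t;\pi^t)-f_\theta(\ell_t,x_t,\pi^t;\pi^t).$$
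> 5. After the last round, output $\hat\pi_\ell=\pi^t$ for a uniformly random $t$ with $\ell_t=\ell$.

**The rationale behind DC-BC.** Each test bets that, in its scenario, a group of experts outperforms the learner in given directions. Line 3 is a defensive forecasting step [5]: it prevents the total wealth of the tests from growing. A scenario is expensive to describe, but its cost is paid once for the whole group. The policy in Line 3 exists by Lemma B.1. We do not claim that it can be computed efficiently.

**Theorem 3.1.** *For every MOMDP and all deterministic experts, DC-BC satisfies (1) for every $\ell$. Moreover, for every $k\in[L]$,*

$$\mathrm{err}_{(k)}\le\frac1k\sum_{j\le k}\mathrm{err}_{(j)}\le\frac{28H^2}{n}\left(\frac Sk+\min\left\{\kappa,\sqrt{\frac{\kappa\,\Gamma_k}{k}}\right\}\right),$$

*where $\Gamma_k=KA\,\big(d+R\log(K+1)\big)+k\log(2dL)$.*

The algorithm does not need to know $k$, $K$, $R$ or $\gamma$. Using $\kappa\le K$ gives the following consequence.

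**Corollary 3.1.** *If the experts are PF-policies, then*

$$n=\widetilde O\left(\frac{H^2}{\varepsilon}\left(\frac Sk+K\sqrt{\frac{A(d+R)}{k}}+\sqrt K\right)\right)$$

*samples per expert ensure that fewer than $k$ outputs fail to be $\varepsilon$-PF.*

Using $\kappa\le n$ instead shows that $\widetilde O(H^4/\varepsilon^2)$ samples per expert suffice for all but $S+KA(d+R)$ experts. On the instances of Theorem 2.1, taking $k=L$ improves on MA-BC by a factor $\sqrt{\min\{K,L\}}$, up to logarithms.

**Is the square root necessary?** One might hope to divide $K$ by $k$, as happens for $S$. The next theorem rules this out.

**Theorem 3.2.** *Let $\gamma\ge1/2$, $d\ge2$, $S\ge K+3$ and $L\ge32k$. For every $n$ and every learner, there is an episodic instance with deterministic PF experts on which*

$$\mathrm{err}_{(k)}\ge c\min\left\{H,\frac{H^2S}{kn}\right\}+\frac cn\min\left\{\kappa,\sqrt{\kappa\left(\frac{KAd}{k}+1\right)}\right\}.$$

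Errors never exceed $H$. For fixed $\gamma$, Theorems 3.1 and 3.2 therefore agree up to logarithms in $S$, $K$, $A$, $d$, $k$ and $n$. When $n\ge K$, the divergent-state term of the minimax profile has three regimes.

| Rank of the expert | Divergent-state term |
|---|---|
| $k\le Ad$ | $K/n$ |
| $Ad\le k\le KAd$ | $(K/n)\sqrt{Ad/k}$ |
| $k\ge KAd$ | $\sqrt K/n$ |

**Is reaching the Pareto front easier?** The second term of Theorem 3.2 comes from instances with a flat front, so it says nothing about the weaker $\varepsilon$-PF criterion. Our second construction covers that criterion and recovers the factor $H^2$.

**Theorem 3.3.** *Let $k\le L$ and $h=\lceil\log_2(k+1)\rceil$. Suppose that $d\ge2h$, $H\ge\max\{h,2\}$ and $Ck\le K\le n/H$. Put*

$$\varepsilon=\frac{c}{\log^3(KA)}\cdot\frac{H^2K}{n}\min\left\{1,\sqrt{\frac Ak}\right\}.$$

*For every learner, there is an episodic instance with deterministic PF experts on which $\mathrm{err}_{(k)}\ge\varepsilon$. If $k=L$, none of the learner's outputs is $\varepsilon$-PF on this instance.*

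In this range, for episodic problems with $d=2h$, the divergent-state term of Theorem 3.1 is optimal up to logarithms in every parameter. The last assertion does not require outputs to be tied to experts: the learner may aim anywhere on the front.

## 4 Scaling DC-BC to General Policy Classes

The gain is not specific to tables. Suppose that the experts belong to a known finite class $\Pi_0$ of deterministic policies, and that the MOMDP belongs to a known finite class $\mathfrak M$. The state space may have any finite size.

**Theorem 4.1.** *There is a learner such that, for all $k\in[L]$,*

$$\mathrm{err}_{(k)}\le\frac{CH^2}{n}\sqrt{\log(2L|\Pi_0|)\left(\frac{\log|\mathfrak M|}{k}+\log(2dLn)\right)}.$$

The guarantee for cloning one expert scales with $\log|\Pi_0|/n$ [3]. For all but about $\log|\mathfrak M|$ experts, Theorem 4.1 replaces $\log|\Pi_0|$ by its square root and keeps the $1/n$ rate.

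## 5 Conclusions

We determined the minimax error profile of multi-objective imitation for a fixed discount factor, up to logarithms. The rate $K/n$ is unavoidable for about $Ad$ experts, and then decays as the inverse square root of the rank until it reaches $\sqrt K/n$.

The horizon dependence is not fully settled. Our upper bound loses up to $\sqrt H$ when divergent states recur, and our $H^2$ lower bound for the divergent term holds only in the range of Theorem 3.3. We also do not know whether a polynomial-time learner can attain the profile.

## A Related Work

**Tabular imitation.** The closest work is [1]. We use its model, its Pareto criterion and its pooling rule. The missing-mass analysis of cloning and the use of rare states in lower bounds come from [2]. Our results are consistent with the lower bound of [1], which concerns one prescribed expert.

**Value-based imitation.** Syed and Schapire [9] and Joshi et al. [10] match returns by playing against a class of rewards, and [11] gives minimax rates for finite reward classes. Our one-pass structure is close to that of [10]. When $\gamma=0$, applying these methods with $(\ell,x)$ as the context gives an average error of $\widetilde O(\sqrt{(SAd+L)/N})$. This recovers our rate in the special case $k=L$ and $n\le K=S$. It does not give the $1/n$ regime, the rest of the profile, or unknown dynamics.

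Moulin et al. [12] compare the learner's action values on expert states, as we do, under a realizability assumption. Viano et al. [13] show that realizing only the expert's value function is insufficient offline.

**Multi-task imitation.** Known gains from many demonstrators assume shared policy structure, such as a common representation [14] or low-rank logits [15]. Theorem 3.1 assumes only a shared environment.

**Tools.** Lemma B.1 combines defensive forecasting [5] with the Prod update [6]. Scenarios adapt the idea of [7], with randomness stored in stacks as in [8]. In one-step problems, the average return error is essentially a cut norm, for which square-root rates are familiar from graphon estimation [16]. The reward in Step 1 of Section B.3 is a softened form of the "unbalancing lights" construction [17].

## B Omitted Proofs

In all constructions, experts play action 1 at absorbing states. Unused states are unreachable and common.

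### B.1 Proof of Theorem 2.1

Give each of $K$ hard states initial probability $p=H/(4n)$, and put the remaining mass on a sink with zero reward. At a hard state, actions 1 and 2 lead to absorbing states with rewards $e_1$ and $e_2$. Action 3 leads to the sink. All other rewards are zero.

Expert $\ell$ plays one action $c_\ell\in\{1,2\}$ at all hard states. It maximizes $J_1+J_2$, so it is a PF-policy. Each hard state has occupancy $1/(4n)$, so it is absent from $\mathcal D_\ell$ with probability at least $3/4$.

Draw the $c_\ell$ independently and uniformly. Given that $x$ is absent from $\mathcal D_\ell$, a local learner's choice at $x$ is independent of $c_\ell$. The expected loss in objective $c_\ell$ is thus at least $\frac38\gamma HpK$. Averaging over $\ell$ and fixing a suitable draw proves the first claim.

For the second claim, divide the experts as evenly as possible between the two actions. Let $\alpha_i$ be the probability that some expert other than $\ell$ shows action $i$ at $x$. The two groups of other experts differ in size by at most two, so $|\alpha_1-\alpha_2|\le1/2$. They show both actions or neither with probability

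$$\tfrac12+\tfrac12(1-2\alpha_1)(1-2\alpha_2)\ge\tfrac12-\tfrac12(\alpha_1-\alpha_2)^2\ge\tfrac38 .$$

If $\mathcal D_\ell$ also misses $x$, MA-BC plays uniformly there. Hence $\mathbb E\hat\pi_\ell(3|x)\ge3/32$. Returns are linear in the policy in this instance. Moving that probability equally to actions 1 and 2 improves both objectives by at least $\frac3{64}\gamma HpK$. ∎

### B.2 Proof of Theorem 3.1

We begin with two lemmas. The first uses only that $\lambda_\theta\le1/2$, that $|f_\theta|\le1$ and $|g_t|\le1$, and that scores are continuous in $\pi$.

**Lemma B.1.** *The policy in Line 3 exists. For every test $\theta$ and every data sequence,*

$$\sum_tg_t(\theta)\le\lambda_\theta\sum_tg_t(\theta)^2+\frac1{\lambda_\theta}\log\frac1{W_0(\theta)} .$$

*Proof.* Suppose inductively that $\sum_\theta W_{t-1}(\theta)\le1$. The sum $F(x,a;\pi)$ in Line 3 converges uniformly, so it is continuous in $\pi$.

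Map $\pi\in\Pi_{\ell_t}$ to the set of policies in $\Pi_{\ell_t}$ that are greedy for $F(\cdot,\cdot;\pi)$ on $U_{\ell_t}$. This correspondence has nonempty convex values and a closed graph, and $\Pi_{\ell_t}$ is compact and convex. Kakutani's theorem gives a fixed point $\pi^t$.

The total weight then changes either by zero or by $F(x_t,a_t;\pi^t)-F(x_t,\pi^t;\pi^t)\le0$. This completes the induction, and shows that $W_0(\theta)\prod_t(1+\lambda_\theta g_t(\theta))\le1$. Take logarithms and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

**Lemma B.2.** *Fix $Z$ and $\beta$. There is a distribution on scenarios of depth $R$ such that, for every $\pi$ that follows $\beta$ outside $Z$ and every $(z,a)\in Z\times\mathcal A$,*

$$q^\pi(z,a)-\mathbb E_\omega q_\omega^\pi(z,a)\in[0,1/K]^d .$$

*Proof.* The last pair of the stopped chain has index $t$ with probability $(1-\gamma)\gamma^t$. So $q^\pi(z,a)$ is the expected reward of that pair.

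An *excursion* from $(z,a)$ plays $a$ and then follows $\beta$ until the chain stops or enters $Z$. Its law does not depend on $\pi$. Let the entries $\phi(z,a,i)$ be the outcomes of independent excursions. Independently, draw $\psi(z,a)\in\{0,1\}^d$ with mean equal to the expected last reward of an excursion conditioned to stop.

A run reads each entry of $\phi$ at most once, and reads at most one entry of $\psi$. It therefore has the law of the stopped chain observed on $Z$, with the same mean output, until some pair is played $R+1$ times. All states of $Z$ are divergent, so this happens with probability at most $1/K$. In that case the run returns zero. ∎

Fix a set $G$ of $k$ experts and write $\Gamma=\Gamma_k$. For $\ell\in G$, choose a signed basis vector $u_\ell$ with $\langle u_\ell,J(\pi_\ell)-\mathbb EJ(\hat\pi_\ell)\rangle=\mathrm{err}_\ell$. Put $u_\ell=0$ outside $G$. These vectors are not random.

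**Step 1: decomposition into rounds.** The performance difference lemma [4] states that

$$J(\pi_\ell)-J(\pi)=H^2\,\mathbb E_{(x,a)\sim\mu^{\pi_\ell}}\big[q^\pi(x,a)-q^\pi(x,\pi)\big].\tag{2}$$

Since $(x_t,a_t)$ is independent of $\pi^t$,

$$\frac{n}{2H^2}\sum_{\ell\in G}\mathrm{err}_\ell=\mathbb E\sum_{t:\,\ell_t\in G}\big\langle u_{\ell_t},\,q^{\pi^t}(x_t,a_t)-q^{\pi^t}(x_t,\pi^t)\big\rangle .\tag{3}$$

Each summand is at most 1. It vanishes when $\pi^t$ plays $a_t$ with certainty, which includes all rounds with $x_t\in Z\setminus U_{\ell_t}$.

**Step 2: rounds outside $Z$.** Fix $x$. Let $m_a=\frac n2\sum_{\ell\in G}\mu^{\pi_\ell}(x,a)$ be the expected number of rounds from $G$ at $(x,a)$. A set $B$ of actions is unobserved at $x$ in the first halves with probability at most $\exp(-\sum_{a\in B}m_a)$.

Let $a^*$ maximize $m_a$. If $x\notin Z$, a round with action $a^*$ can contribute only when $a^*$ was unobserved at $x$. These rounds contribute at most $m_{a^*}e^{-m_{a^*}}\le1/e$ in expectation.

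Put $m'=\sum_{a\ne a^*}m_a$. Divide all actions into two sets by adding each in turn to the lighter set. The final weights differ by at most $m_{a^*}$, so both are at least $m'/2$. If $x\notin Z$, one of the sets was unobserved. Rounds with actions other than $a^*$ thus contribute at most $2m'e^{-m'/2}\le4/e$.

Summing over $x$, the rounds outside $Z$ contribute at most $2S$ to (3).

**Step 3: rounds in $U_{\ell_t}$.** Let $M$ count these rounds for experts in $G$. Each expert has at most $n/2$ of them. Their expected number is also at most

$$\frac n2\sum_{x\text{ divergent}}\nu^{\pi_\ell}(x)\big(1-\nu^{\pi_\ell}(x)\big)^{n/2}\le\frac Ke .$$

Hence $\mathbb EM\le k\kappa$, and these rounds contribute at most $k\kappa$. We show that they also contribute at most $14\sqrt{k\kappa\Gamma}$. We may assume that $\Gamma<k\kappa$.

Choose a dyadic $\lambda$ between $\frac14\sqrt{\Gamma/(k\kappa)}$ and $\frac12\sqrt{\Gamma/(k\kappa)}$. Since $\Gamma\ge k$ and $\Gamma\ge2K$, we have $\log(1/\lambda)\le\log(4\sqrt K)\le\Gamma$. The prior probability of $u$ is $(L/(L+1))^L(2dL)^{-k}$. For any $\omega$ of depth $R$, the test $\theta=(\lambda,\omega,u)$ therefore satisfies

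$$\log\frac1{W_0(\theta)}\le\log\frac1\lambda+R\log2+KA\big(R\log(K+1)+d\big)+1+k\log(2dL)\le3\Gamma .$$

Lemma B.1 gives $\sum_tg_t(\theta)\le\lambda M+3\Gamma/\lambda$ for every such $\omega$ and every data sequence. Average this inequality over the distribution of Lemma B.2, which applies to all the $\pi^t$. Replacing $\mathbb E_\omega q_\omega^{\pi^t}$ by $q^{\pi^t}$ costs at most $1/K$ per round. The contribution to (3) is thus at most

$$\lambda k\kappa+\frac{3\Gamma}\lambda+\frac{k\kappa}K\le14\sqrt{k\kappa\Gamma}.$$

Substitute Steps 2 and 3 into (3), with $G$ the $k$ experts of largest error. This proves the profile bound.

**Step 4: the individual guarantee.** Every policy in $\Pi_\ell$ agrees with $\pi_\ell$ at the states in the first half of $\mathcal D_\ell$, and at the common states in any first half. By (2),

$$\frac{\mathrm{err}_\ell}{H^2}\le\sum_{x\text{ common}}C_{\pi_\ell}\bar\nu(x)e^{-N\bar\nu(x)/2}+\sum_{x\text{ divergent}}\nu^{\pi_\ell}(x)e^{-n\nu^{\pi_\ell}(x)/2}.$$

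The inequality $ye^{-my/2}\le1/m$ gives (1). ∎

### B.3 Proof of Theorem 3.2

**Proof intuition.** Rewards do not affect the demonstrations. We can therefore fix the experts first, and then choose rewards that correlate with many of the learner's mistakes.

Call $m=32k$ of the experts *active*. We use three random instances. In each, every active expert has a large error with probability at least $1/32$. The expected number of such experts is then at least $k$, so some realization has at least $k$ of them.

Each instance contains a table of independent uniform actions, which the active experts play at certain *hard* states. For an active expert $\ell$ and a hard state $x$, define

$$b_\ell(x,a)=\mathbf 1\{a=\pi_\ell(x)\}-\mathbb E[\hat\pi_\ell(a|x)\mid\text{table}],\qquad b_\ell(x)=b_\ell(x,\pi_\ell(x))\in[0,1].$$

The state occupancies will not depend on the table, and each entry will be unobserved with probability at least $1/2$. An unobserved entry is uniform given the data. Hence

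$$\mathbb E\,b_\ell(x)\ge\tfrac14 .\tag{4}$$

It follows that the average of $b_\ell(x)$ over hard states is at least $1/8$ with probability at least $1/7$.

**Step 1: the term $\min\{\kappa,\sqrt{\kappa KAd/k}\}/n$.** Let $s=\lceil K/n\rceil$, so that $K/\kappa\le s\le2K/\kappa$. Give each of $K$ hard states initial probability $p=1/(2sn)$. The remaining initial mass, and every transition, goes to a sink with zero reward.

Divide the active experts into $\lceil m/s\rceil$ *types* of size at most $s$. Type $j$ plays the table entry $a_{jx}$ at $x$, and inactive experts play action 1. Each entry is observed with probability at most $snp=1/2$.

Divide the types evenly into $D=\lfloor d/2\rfloor$ teams. Each type has at most $m/(sD)$ teammates. Draw independent uniform signs $\xi_j$ and set

$$\tau=\frac18\min\left\{1,\sqrt{\frac{sDA}m}\right\},\qquad\sigma_i(x,a)=\operatorname{clip}_{[-1,1]}\Big(\tau\sum_{j\in\text{team }i}\xi_j\mathbf 1\{a_{jx}=a\}\Big).$$

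At hard states, objectives $2i-1$ and $2i$ have rewards $(1+\sigma_i)/2$ and $(1-\sigma_i)/2$. A leftover objective has reward zero. The coordinates of $J$ have a constant sum, so every policy is a PF-policy. Moreover,

$$\mathrm{err}_\ell=\frac p2\max_i|\langle b_\ell,\sigma_i\rangle| .$$

Fix an expert $\ell$ of type $j$ in team $i$. Let $I$ be the change in $\langle b_\ell,\sigma_i\rangle$ when $\xi_j$ goes from $-1$ to $1$. The function $b_\ell$ does not depend on the signs. Only the entries $\sigma_i(x,a_{jx})$ change, and each increases by at most $2\tau$.

Let $Y_x=\sum_{j'}\xi_{j'}\mathbf 1\{a_{j'x}=a_{jx}\}$, summed over the teammates of $j$. The increase at $x$ equals $2\tau$ whenever $\tau|Y_x|\le1/2$. Since $\mathbb EY_x^2\le m/(sDA)$, this fails with probability at most $1/16$.

By (4), the variable $I/(2\tau K)\in[0,1]$ has mean at least $3/16$. So $I\ge\tau K/8$ with probability at least $1/8$. This event is independent of $\xi_j$, and on it at least one value of $\xi_j$ gives $|\langle b_\ell,\sigma_i\rangle|\ge\tau K/16$. With probability at least $1/16$, therefore,

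$$\mathrm{err}_\ell\ge\frac{p\tau K}{32}\ge\frac{\tau\kappa}{128\,n}\ge\frac cn\min\left\{\kappa,\sqrt{\frac{\kappa KAd}k}\right\}.$$

**Step 2: the term $\sqrt\kappa/n$.** Use the same construction with $\kappa$ hard states, $s=1$ and $p=1/(2n)$. This time, let the entries of $\sigma_1$ be independent uniform signs.

With probability at least $1/7$, we have $\sum_xb_\ell(x)\ge\kappa/8$, and hence $\|b_\ell\|_2\ge\sqrt\kappa/8$. Given the table, $\langle b_\ell,\sigma_1\rangle$ has second moment $\|b_\ell\|_2^2$ and fourth moment at most $3\|b_\ell\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|b_\ell\|_2/3$ with probability at least $1/4$. Thus $\mathrm{err}_\ell\ge\sqrt\kappa/(96n)$ with probability at least $1/28$.

**Step 3: the common-state term.** Take an initial root state, $S'=S-3\ge S/4$ hard states, and absorbing states $\oplus,\ominus$ with rewards $e_1,e_2$. All other rewards are zero. Put $p=\min\{1/S',H/(2mn)\}$.

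At the root, action 1 leads to each hard state with probability $p$, and otherwise to $\oplus$. The other actions lead to $\ominus$. At a hard state $x$, the table entry $a_x$ leads to $\oplus$ and the other actions lead to $\ominus$.

All experts play $a_x$ at $x$. Active experts play action 1 at the root and attain the unique return vector maximizing $J_1$. Inactive experts play action 2 and attain the unique return vector maximizing $J_2$. So all are PF-policies, and only the root can be divergent.

Each $a_x$ is observed with probability at most $mnp/H\le1/2$. Whatever $\hat\pi_\ell$ does at the root, the expected loss in $J_1$ for an active expert is at least $\gamma^2Hp\sum_xb_\ell(x)$. With probability at least $1/7$, this is at least

$$\gamma^2HpS'/8\ge c\min\{H,H^2S/(kn)\}.$$

The largest of the three bounds is at least a constant times the claimed sum. ∎

### B.4 Proof of Theorem 3.3

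**Proof intuition.** Each expert has an $h$-bit address, which its preferences force it to play. A parity network reads the address and rewards that expert's actions at the hard states. A tree sends an opposite flow into the network, so that state frequencies reveal nothing. Finally, gates penalize a learner who aims at preferences lying between two addresses.

**Construction.** We take $d=2h$, since duplicating an objective changes nothing. We use rewards in $[-1,1]^d$. Mapping them affinely to $[0,1]^d$ halves all gaps. Only absorbing states carry reward, and to *pay* $v$ means to enter an absorbing state with reward $v$. Let $v_i=e_{2i-1}-e_{2i}$, let $\mathbf 1$ be the all-ones vector, and set

$$m=2^h\le2k,\qquad K'=\lfloor K/3\rfloor,\qquad p=\frac H{18n},\qquad\delta=\frac1{8h},\qquad\eta=\frac\delta{4h},$$

$$\rho=\gamma^h\Big(1-\frac1{2h}\Big)^h\ge\frac18,\qquad\tau=\frac{\min\{1,\sqrt{A/m}\}}{16\log(KA)} .$$

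Draw a table of independent uniform actions $a_{zx}$. It has a column for each $x\in[K']$, a row for each address $z\in\{\pm1\}^h$, and one extra row $\circ$.

A *switch of level $i$* is a state where action 1 selects the sign $\zeta=1$ and the other actions select $\zeta=-1$. With probability $1/(2h)$ it pays $\zeta v_i$. Otherwise it moves to a successor determined by $\zeta$. The MOMDP has four parts.

1. *Parity network.* For $i\in[h]$, $B\subseteq\{i,\dots,h\}$ and $b=\pm1$, the state $(i,B,b)$ is a switch of level $i$. Its successor is $(i+1,B\setminus\{i\},b\zeta)$ if $i\in B$, and $(i+1,B,b)$ otherwise. The state $(h+1,\emptyset,b)$ is absorbing with reward $b\eta\mathbf 1$. To *enter with bias $y$* means to move to $(1,B,b)$ with probability $(1+b\,y(B))/(2m)$.

2. *Hard states.* Each $x\in[K']$ has initial probability $p$. With $\chi_B(z)=\prod_{i\in B}z_i$, action $a$ enters the network with bias
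$$y_{x,a}(B)=\tau\sum_{z\in\{\pm1\}^h}\Big(\mathbf 1\{a_{zx}=a\}-\frac1A\Big)\chi_B(z).$$

3. *Tree.* A complete binary tree of switches, of levels $1,\dots,h$, has initial probability $K'p/\rho$ at its root. Under every action, leaf $z$ enters the network with bias $-\frac1{K'}\sum_xy_{x,a_{zx}}$.

4. *Gates.* The remaining initial mass is at least $1-9K'p\ge1/2$, and is divided equally among $h$ gates. At gate $i$, action 1 leads to a selector, where the action chooses a sign $\zeta$ as at a switch and pays $\zeta v_i$. The other gate actions lead to one of $K'$ locks, chosen uniformly. At lock $x$, action $a_{\circ x}$ pays $2\delta\mathbf 1$ and the other actions pay $-2\delta\mathbf 1$.

For $C$ large, there are $2K'+O(k)\le K$ states. Only absorbing states can be revisited.

Call the table *valid* if all biases lie in $[-1,1]$. Each sum in part 2 has independent centered terms bounded by 1, with total variance at most $m/A$. By Bernstein's inequality, it exceeds $1/\tau$ in absolute value with probability at most $2(KA)^{-4}$. There are at most $(KA)^2$ such sums, so the table is valid with probability at least $7/8$.

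The policy $\pi_z$ selects $z_i$ at all switches and selectors of level $i$, using action 2 for $-1$. It plays $a_{zx}$ at hard state $x$, and action 1 elsewhere. The first $k$ experts have distinct addresses. Any other experts share one further address, which is available because $m>k$.

**Step 1: optimal policies.** Fix a valid table. For $w$ in the probability simplex, put

$$\mathrm{Reg}_w(\pi)=\max_{\pi'}\langle w,J(\pi')-J(\pi)\rangle\ge0 .$$

Call $w$ *decided* if $|\langle w,v_i\rangle|\ge\delta$ for all $i$. Its address $z$ is then the vector of signs of these numbers.

Let $w$ be decided with address $z$. The scalar value of $\pi_z$ at a switch has two parts. The payments $\zeta v_i$ contribute the same amount at all states on one level of the tree, and likewise on one level of the network. The final reward contributes at most $\eta H$ in absolute value.

Selecting the wrong sign once therefore loses at least $\gamma H\delta/h$ and gains at most $2\gamma\eta H=\gamma H\delta/(2h)$. By backward induction, $\pi_z$ is optimal throughout the tree and the network.

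Starting from $(1,B,b)$, this policy finishes the network with sign $b\chi_B(z)$ and discounted probability $\rho$. By orthogonality of the characters, entering with bias $y_{x,a}$ gives

$$\mathbb E[b\chi_B(z)]=\frac1m\sum_By_{x,a}(B)\chi_B(z)=\tau\Big(\mathbf 1\{a_{zx}=a\}-\frac1A\Big).$$

So $a_{zx}$ is optimal at $x$ by a margin $\gamma\rho\eta H\tau$. For every policy $\pi$, it follows that

$$\mathrm{Reg}_w(\pi)\ge p\gamma\rho\eta H\tau\sum_x\big(1-\pi(a_{zx}|x)\big).\tag{5}$$

Let $w^z$ have coordinates $(1+z_i/2)/(2h)$ and $(1-z_i/2)/(2h)$ in positions $2i-1$ and $2i$. Then $\langle w^z,v_i\rangle=4\delta z_i$. Thus $w^z$ is decided with address $z$, and it prefers the selector to the locks at every gate. Hence $\pi_z$ maximizes $\langle w^z,J\rangle$. All coordinates of $w^z$ are positive, so $\pi_z$ is a PF-policy.

**Step 2: state frequencies carry no information.** Under $\pi_z$, the discounted mass reaching leaf $z$ is $K'p$. This equals the mass of the hard states, so the two biases cancel. The discounted flow into each $(1,B,b)$ is exactly $\gamma K'p/m$.

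All state occupancies are therefore independent of the table. The data consist of states drawn from fixed laws, labelled with the experts' actions. We use this description to define the data for invalid tables too. Given the data, the unobserved entries are independent and uniform. No expert visits a lock.

**Step 3: the learner guesses no row.** Call a row *sparse* if it is $\circ$ or the address of at most one expert. Let $\mathcal F$ be the event that, for every $\ell\le k$ and every sparse row $z$,

$$\sum_x\hat\pi_\ell(a_{zx}|x)\le\tfrac34K'.$$

For row $\circ$, the sum is over locks.

The number of samples revealing entries of a sparse row is binomial with mean at most $K'/18$. By Chernoff's bound, it exceeds $K'/8$ with probability at most $e^{-K'/54}$. Given the data and the learner's randomness, the unobserved entries contribute independent terms in $[0,1]$, with total mean at most $K'/2$. By Hoeffding's inequality, their sum exceeds $5K'/8$ with probability at most $e^{-K'/32}$.

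So $\mathcal F$ fails with probability at most $2k(m+1)e^{-K'/54}$, which is at most $1/8$ for $C$ large. With probability at least $3/4$, the table is valid and $\mathcal F$ holds. We can thus fix a valid table for which $\mathcal F$ has probability at least $3/4$.

**Step 4: conversion to return and Pareto error.** Put $\varepsilon_0=p\gamma\rho\eta H\tau K'/4$. Since $h=O(\log K)$,

$$\varepsilon_0\ge\frac{c}{\log^3(KA)}\cdot\frac{H^2K}n\min\left\{1,\sqrt{\frac Ak}\right\}.$$

For $\ell\le k$, apply (5) with $w=w^z$, where $z$ is the address of expert $\ell$. On $\mathcal F$, the regret is at least $\varepsilon_0$. Hence $\mathrm{err}_\ell\ge\mathbb E\,\mathrm{Reg}_{w^z}(\hat\pi_\ell)\ge\frac34\varepsilon_0$, which proves the first claim.

Now let $k=L$, so that every row is sparse. On $\mathcal F$, inequality (5) gives $\mathrm{Reg}_w(\hat\pi_\ell)\ge\varepsilon_0$ for every decided $w$.

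If $w$ is not decided, then $|\langle w,v_i\rangle|<\delta$ for some $i$. The optimal value at gate $i$ is $2\gamma^2H\delta$. On $\mathcal F$, the learner obtains at most $\gamma^2H\delta$ from either the selector or the locks. Its regret is at least $\gamma^2H\delta/(2h)$. This exceeds $\varepsilon_0$, because $\varepsilon_0\le\eta H/72$.

Thus $\mathbb E\,\mathrm{Reg}_w(\hat\pi_\ell)\ge\frac34\varepsilon_0$ for all $w$. The set of returns is compact and convex, so the minimax theorem gives

$$\max_\pi\min_i\big(J_i(\pi)-\mathbb EJ_i(\hat\pi_\ell)\big)=\min_w\mathbb E\,\mathrm{Reg}_w(\hat\pi_\ell)\ge\tfrac34\varepsilon_0 .$$

No output is $\varepsilon$-PF for any $\varepsilon<\frac34\varepsilon_0$. ∎

### B.5 Proof of Theorem 4.1

Run Lines 2–5 of Algorithm 1 on all the data, with $U_\ell=\mathcal X$ and no restriction on $\Pi_\ell$. Divide the prior equally between two families of tests.

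- A *value test* is defined as before, except that the scenario is replaced by a uniformly drawn member of $\mathfrak M$ and its exact values $q^\pi$.
- An *action test* has stake $1/2$. It selects each expert independently with probability $1/(L+1)$, and assigns each selected expert a uniform policy $\pi'_\ell\in\Pi_0$. Its score is $\mathbf 1\{a=\pi'_\ell(x)\}$ for selected experts and zero for the others.

Fix $G$ and $u$ as in Section B.2, and put $m_t=\mathbf 1\{\ell_t\in G\}(1-\pi^t(a_t|x_t))$. The action test that selects $G$ with its true policies has $g_t=m_t\in[0,1]$. Its prior weight is at least $(2e)^{-1}(L|\Pi_0|)^{-k}$. Lemma B.1 gives

$$\sum_tm_t\le\tfrac12\sum_tm_t+2\log\big(2e(L|\Pi_0|)^k\big).$$

Hence $\sum_tm_t\le k\kappa'$, where $\kappa'=\min\{n,12\log(2L|\Pi_0|)\}$.

The value test with the true MOMDP and directions $u$ has $|g_t|\le m_t$. Put $\Gamma'=\log|\mathfrak M|+k\log(2dLn)$. If $\Gamma'\ge k\kappa'$, then $\sum_tg_t\le k\kappa'\le\sqrt{k\kappa'\Gamma'}$.

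Otherwise, choose a dyadic stake $\lambda$ between $\frac14\sqrt{\Gamma'/(k\kappa')}$ and $\frac12\sqrt{\Gamma'/(k\kappa')}$. Then $\lambda\ge1/(4\sqrt n)$, so this test has $\log(1/W_0)\le C\Gamma'$. Lemma B.1 gives $\sum_tg_t\le C\sqrt{k\kappa'\Gamma'}$.

Finally, (2) gives $n\sum_{\ell\in G}\mathrm{err}_\ell=H^2\,\mathbb E\sum_tg_t$. Taking $G$ to be the $k$ experts of largest error proves the theorem. ∎
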